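# Diverse Sets of Kemeny Rankings at Bounded Unanimity Width: Sub-Exponential in the Number of Rankings, and Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of solution diversity asks for $r$ good solutions whose sum of pairwise distances is as large as possible. On instances of bounded width, its standard algorithms run $r$ copies of a dynamic program side by side, and so take time exponential in $r$. We determine, under the Exponential Time Hypothesis (ETH), what the number of solutions really costs in Kemeny Rank Aggregation.

For votes of unanimity width $w$, we find a most diverse set of $r$ distinct optimal rankings in time $2^{O(3^w\sqrt r)}$ times a polynomial. The problem is NP-complete already for complete votes of constant unanimity width. Under ETH, both the square root and the doubly exponential dependence on $w$ are necessary. If rankings may be repeated, the problem is polynomial for each fixed width. We show that it is then W[1]-hard parameterized by $w$, and that under ETH the degree of the polynomial must be $2^{\Theta(w)}$. The same picture holds for minimum vertex covers parameterized by treewidth.

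## 1 Introduction

An objective function rarely expresses everything a user cares about. Research on *diversity of solutions* responds by computing several good solutions that differ substantially, and leaving the final choice to the user. The usual measure of diversity is the sum of all pairwise distances.

Baste et al. [3] connected this idea with parameterized complexity. They showed that a dynamic program over a tree decomposition can be made to find $r$ diverse solutions, at the price of raising the size of its tables to the power $r$.

Arrighi, Fernau, Lokshtanov, de Oliveira Oliveira and Wolf [1] brought this approach to Kemeny Rank Aggregation (KRA). Their algorithm has four parameters:

- the *unanimity width* $w$ of the votes;
- the number $r$ of rankings;
- the *imperfection* $\delta$, by which a score may exceed the optimum;
- the *scatteredness* $s$, a lower bound on all pairwise distances.

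Their main use of scatteredness is the case $s=1$, which forbids copies of a ranking. Even for $s=1$, $\delta=0$ and constant $w$, their running time is at least exponential in $r$.

In contrast, $r$ distinct optimal rankings with no diversity requirement can be found with little overhead over a single one. This was shown by De, Mittal, Dey and Misra [5], who asked for lower bounds matching the algorithms for the diverse problem. Is bounded width alone enough to make diversity tractable? If not, what is the right dependence on $r$?

### 1.1 Our Contribution

We answer these questions for $s=1$, and also for $s=0$, where rankings may be repeated. The table gives the results for optimal rankings. Here $N$ is the size of the input with $r$ in unary, and $w_0$ and $\varepsilon>0$ are absolute constants. The algorithms accept partial votes, and the lower bounds hold for complete votes.

| | Algorithm | Hardness | Impossible under ETH, for each fixed $w\ge w_0$ |
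|---|---|---|---|
| Distinct rankings | $2^{O(3^w\sqrt r)}N^{O(1)}$ | NP-complete for each fixed $w\ge w_0$ | $2^{2^{\varepsilon w}\sqrt r}N^{O(1)}$ |
| Repetitions allowed | $N^{O(5^w)}$ | W[1]-hard parameterized by $w$ | $O(N^{2^{\varepsilon w}})$ |

Our main result is the first row (Theorems 5 and 11). At constant width, merely forbidding copies turns a polynomial problem into an NP-complete one, whose complexity under ETH is $2^{\Theta(\sqrt r)}$. The algorithm also handles imperfection $\delta$, with $\sqrt{(\delta+1)r}$ in place of $\sqrt r$. As in [1], it then searches among rankings that respect all unanimous preferences.

The two occurrences of $\sqrt r$ have a common cause. To keep $r$ partial solutions on course to be distinct, it suffices to remember the sizes of the groups that are still identical. These sizes form an integer partition of $r$, which has $O(\sqrt r)$ bits. Conversely, we show that these bits can be used. Distinctness among $\ell^2$ solutions implements a memory of $\ell$ bits, which can be written in any order and read in any other order without increasing the width.

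Rankings pose a further obstacle. Information carried along a ranking changes its distances to the other rankings, and so disturbs the objective. We remove this effect by masking the information with a Hadamard code.

Finally, the phenomenon is not specific to rankings. We prove the analogous bounds for minimum vertex covers on graphs of bounded treewidth (Theorem 16).

### 1.2 Related Work

The framework of [3] has been extended to cliquewidth [7] and to optimal solutions of problems definable in monadic second-order (MSO) logic [11]. In these results $r$ is a parameter. For unbounded $r$, approximation algorithms are known [13, 19]. Shida et al. [19] proved NP-hardness for explicitly given sets of strings, with no bound on a width parameter.

When repetitions are allowed, one can count how many solutions are in each state. Gajarský, Hliněný, Koutecký and Onn [9] gave XP algorithms on bounded treewidth for a broad class of objectives on several solutions. Our algorithm in the second row is of this kind, and is included for comparison. They also proved W[1]-hardness for their general problem, in which the objective is part of the input. Our lower bounds concern the one fixed diversity objective.

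The closest precedent for hardness caused by distinctness is the NP-completeness of recognizing degree sequences of 3-uniform hypergraphs, due to Deza, Levin, Meesum and Onn [6]. Like their proof, ours uses a linear inequality whose tightness fixes almost all of a structure. In our case this structure is an extremal matrix of the Gale–Ryser theorem [17]. The bound on integer partitions goes back to Hardy and Ramanujan [14], and was used for sub-exponential algorithms by Fomin and Pilipczuk [8]. Our votes come from a bounded-width version of McGarvey's construction [16].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. Let $\rho$ be a partial order on a set $C$. A *downset* is a set that contains everything below each of its elements. The *cocomparability graph* $G_\rho$ has vertex set $C$ and joins the incomparable pairs. We use the standard notions of pathwidth, treewidth and nice tree decomposition.

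The next lemma says that $G_\rho$ has an optimal path decomposition consistent with $\rho$.

**Lemma 1 ([2, 12]).** *If $G_\rho$ has pathwidth $w$, then one can assign a closed interval to each element of $C$ so that no point lies in more than $w+1$ intervals, and $x<_\rho y$ whenever the interval of $x$ lies entirely to the left of that of $y$.*

In 1-in-3 SAT, each clause has three literals, and exactly one of them must be true. The problem is NP-complete [18]. A 3-SAT clause $x\vee y\vee z$ can be replaced by $(\neg x,a,b)$, $(b,y,c)$, $(c,d,\neg z)$ with fresh variables $a,b,c,d$. The sparsification lemma [15] therefore gives the following.

**Lemma 2.** *Under ETH, there is $\gamma>0$ such that 1-in-3 SAT with $M$ clauses cannot be solved in time $O(2^{\gamma M})$.*

**Lemma 3 ([10]).** *Given vectors and a target in $\mathbb N^U$, all in unary, it is W[1]-hard parameterized by $U$ to decide whether some of the vectors sum to the target.*

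## 3 The Diverse Kemeny Rank Aggregation Problem

Let $C$ be a set of $n$ candidates. A *partial vote* is a partial order on $C$. A *ranking*, or *complete vote*, is a linear order on $C$. The Kendall-Tau distance $\operatorname{KT}(\pi,\pi')$ counts the pairs that $\pi$ and $\pi'$ order in opposite ways.

Let $\Pi$ be a list of $m$ votes. The *score* of a ranking is the sum of its distances to the votes, and $\mathrm{opt}$ is the least score. The *unanimity order* $\rho$ is the intersection of the votes. The *unanimity width* is the pathwidth of $G_\rho$.

A ranking is *$\delta$-good* if it extends $\rho$ and has score at most $\mathrm{opt}+\delta$. The *diversity* of a list of rankings is
$$\sum_{i<j}\operatorname{KT}(\pi_i,\pi_j)=\sum_{\{x,y\}}\nu(x,y)\,\nu(y,x),\tag{1}$$
where $\nu(x,y)$ is the number of rankings in the list that put $x$ before $y$.

> **Problem name:** Diverse-KRA
>
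> **Given:** A list $\Pi$ of partial votes, integers $\delta,d\ge0$, and $r\ge1$ in unary.
>
> **Output:** Are there $r$ pairwise distinct $\delta$-good rankings of diversity at least $d$?

We call the variant that allows repetitions Diverse-List-KRA.

For $\delta<m$, and in particular in all our lower bounds, extending $\rho$ is no restriction.

**Lemma 4.** *A ranking that does not extend $\rho$ has score at least $\mathrm{opt}+m$.*

*Proof.* Suppose that $x<_\rho y$ but the ranking puts $y$ first, and exchange $x$ and $y$. This saves $m$ on the pair $\{x,y\}$. For a candidate $z$ between them, the charge of a vote changes from $[z<y]+[x<z]$ to $[z<x]+[y<z]$, where brackets denote indicators. The vote is transitive and has $x<y$, so this is no increase. ∎

**Completion of an ordering.** Following [1], let $\mathfrak c(x,y)$ be the number of votes that put $y$ before $x$. The score of a ranking is the sum of $\mathfrak c(x,y)$ over all pairs with $x$ ranked before $y$. Our algorithm uses only $\rho$ and $\mathfrak c$, so it also applies to the more general Completion of an Ordering problem of [1].

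## 4 A Sub-Exponential Time Algorithm for Diverse-KRA

**Theorem 5.** *For partial votes of unanimity width $w$, Diverse-KRA can be solved in time*
$$2^{O\left(3^w\sqrt{(\delta+1)r}\right)}\cdot N^{O(1)},$$
*and Diverse-List-KRA in time $(r+1)^{O((\delta+1)5^w)}\cdot N^{O(1)}$. Both algorithms return a solution of maximum diversity if there is one.*

We first show how to handle lists of partial solutions without naming their members.

**Profiles.** Consider objects that each have one of $q$ colors. A list of objects splits into *classes* of equal objects. Its *profile* is the multiset of the pairs (color, size) of its classes.

**Lemma 6.** *There are at most $e^{3\sqrt{qr}}$ profiles of lists of length at most $r$.*

*Proof.* The generating function of profiles by length is $\prod_{j\ge1}(1-z^j)^{-q}$. For $z=e^{-t}$ with $t>0$, its natural logarithm is
$$q\sum_{k\ge1}\frac1{k(e^{tk}-1)}\le\frac qt\sum_{k\ge1}\frac1{k^2}\le\frac{2q}t.$$
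Hence the number in question is at most $e^{tr+2q/t}$. Take $t=\sqrt{q/r}$. ∎

A *pairing* of two lists of length $r$ is a list of $r$ pairs, obtained by matching their entries bijectively. A pair is colored by its two colors.

**Lemma 7.** *Consider two lists of length $r$, with $q$ and $q'$ colors. The set of profiles of their pairings depends only on their own profiles. It can be computed, with one pairing for each profile, in time $2^{O(\sqrt{qq'r})}$.*

*Proof.* A pairing defines a non-negative integer matrix, with a row for each class of the first list and a column for each class of the second. The row and column sums are the class sizes, and every matrix with these sums comes from a pairing. The profile of the pairing consists of the positive entries, each with the colors of its row and column.

We fill in such a matrix row by row. A *configuration* records:

- the color and the remaining sum of the current row;
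- the profile of the rows not yet begun;
- two profiles of positive remaining column sums, one for the columns already used in the current row and one for the others;
- the profile of the entries written so far.

A step writes a positive entry in an unused column, not exceeding either remaining sum. When the current row is exhausted, a step instead declares all columns unused and begins a new row.

The available steps and their outcomes depend only on the configuration. By Lemma 6 there are $2^{O(\sqrt{qq'r})}$ configurations. A graph search finds all reachable configurations in which nothing remains, together with a matrix for each. ∎

**Prefixes.** Let $I_i$ be the intersection, and $J_i$ the union, of all downsets of $\rho$ of size $i$. Both sets grow with $i$. A candidate is in $J_i$ exactly when fewer than $i$ candidates lie strictly below it, and there is a dual description of $I_i$. So both sets are easy to compute.

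**Lemma 8.** *We have $|J_i|\le i+w$ and $|I_i|\ge i-w$.*

*Proof.* The first bound is clear for $i=0$. Otherwise, take the intervals of Lemma 1 and let $t$ be the $i$-th smallest right endpoint. A candidate whose interval lies entirely to the right of $t$ has at least $i$ candidates below it, and so is not in $J_i$. Of the other intervals, at most $i-1$ end before $t$ and at most $w+1$ contain $t$.

Applying the first bound to the reversed order gives $|C\setminus I_i|\le n-i+w$. ∎

Put $Z_i=J_i\setminus I_i$. Then $|Z_i|\le2w$, so there are at most $4^w$ downsets of size $i$. In a linear extension of $\rho$, position $i+1$ holds one of the at most $2w+1$ candidates of $J_{i+1}\setminus I_i$.

A *prefix* is an initial segment of a linear extension of $\rho$. It *decides* $(x,y)$, for $x\ne y$, if it contains $x$ and does not place $y$ earlier. Its cost is the sum of $\mathfrak c(x,y)$ over the pairs it decides.

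Appending $x$ to a prefix with underlying set $D$ adds $\sum_{y\notin D\cup\{x\}}\mathfrak c(x,y)$ to the cost, and this depends only on $D$ and $x$. Hence the least cost $f(D)$ of a prefix on $D$ can be computed for all downsets in time $4^wN^{O(1)}$.

The *excess* of a prefix on $D$ is its cost minus $f(D)$. Every prefix of a $\delta$-good ranking has excess at most $\delta$, since otherwise replacing it would give a score below $\mathrm{opt}$. We keep only prefixes of excess at most $\delta$, and color each by its set and its excess. For each length there are at most $q=(\delta+1)4^w$ colors. By Lemma 4 we have $f(C)=\mathrm{opt}$, so the kept prefixes of length $n$ are exactly the $\delta$-good rankings.

*Proof of Theorem 5.* Consider a list of $r$ prefixes of length $i$, and let $\nu(x,y)$ count those that decide $(x,y)$. If $\{x,y\}$ meets $I_i$, then every prefix decides this pair one way or the other, so its term in (1) is final. The *value* of the list is the sum of these final terms.

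The *signature* of the list consists of its profile and the numbers $\nu(x,y)$ for $x,y\in Z_i$. It determines $\nu(x,y)$ for all $x,y\notin I_i$. Indeed, if $x\notin J_i$ then $\nu(x,y)=0$. If $y\notin J_i$, then $\nu(x,y)$ is the number of prefixes containing $x$, which can be read from the profile.

For each length and each signature, we store one list of maximum value. To extend a list, choose a list of $r$ candidates from $J_{i+1}\setminus I_i$, each colored by itself, and pair the two lists.

The profile of this pairing tells us whether all the extended sequences are prefixes of excess at most $\delta$. If they are, it also determines:

- the new profile, because two extended prefixes are equal exactly when both components are equal;
- the increase of each $\nu(x,y)$, which is the number of prefixes that avoid $y$ and receive $x$.

So the old signature and the profile of the pairing determine the new signature and the increase in value. By Lemma 7, lists with the same signature admit the same profiles of pairings. It follows by induction that storing one best list per signature loses nothing.

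At length $n$ we have $I_n=C$, so the value is the diversity. We return the best stored list all of whose classes have size one.

For each length there are at most $e^{3\sqrt{qr}}(r+1)^{4w^2}$ signatures. Up to order, there are at most $(r+1)^{2w+1}$ lists of candidates. Each use of Lemma 7 takes time $2^{O(\sqrt{q(2w+1)r})}$. Since $\log(r+1)=O(\sqrt r)$, the first bound follows.

If repetitions are allowed, replace the profile by the number of entries of each color. Pairings then become $q\times(2w+1)$ matrices with entries at most $r$, which we enumerate. This gives the second bound. ∎

## 5 Token Programs

Our lower bounds pass through a simple model in which many anonymous solutions carry out one computation together.

A *token program* has $W$ registers and a sequence of instructions of three kinds:

- $\mathsf{split}(P,Q)$: each token in register $P$ either stays or moves to register $Q$.
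- $\mathsf{flush}(P,Q)$: each token in $P$ moves to $Q$.
- $\mathsf{test}(\mathcal A=\mathcal B)$, for sets of registers $\mathcal A$ and $\mathcal B$: no token moves.

All tokens start in a register called Pool. A *trace* is a sequence of registers that a single token can occupy, with one entry for each instruction. A *run with $r_0$ tokens* is a list of $r_0$ traces such that, at each test, equally many are in $\mathcal A$ and in $\mathcal B$. A run is *simple* if its traces are pairwise distinct. We write sets of registers as sums.

**Arithmetic.** Our programs use $r_0=2R$ tokens, with $R\ge4$. They have twelve service registers: Pool, Data, Done, One, Acc, Tmp, and the *bit registers* $X_i,X_i'$ for $i\in[3]$. We define four macros.

- **inc:** $\mathsf{split}$(Pool, Tmp); $\mathsf{test}$(Tmp = One); $\mathsf{flush}$(Tmp, Acc).
- **init:** $\mathsf{split}$(Pool, Data); $\mathsf{test}$(Pool = Data); $\mathsf{split}$(Pool, One); **inc** repeated $R-1$ times; $\mathsf{test}$(Pool = ∅); $\mathsf{flush}$(Acc, Pool).
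- **guess**$(X)$**:** $\mathsf{flush}$($X$, Pool); $\mathsf{flush}$($X'$, Pool); $\mathsf{split}$(Pool, $X$); $\mathsf{split}$(Pool, $X'$); $\mathsf{test}$($X+X'$ = One).
- **move**$(P,Q,c,Y)$**:** **inc** repeated $c$ times; $\mathsf{split}$($P$, Tmp); $\mathsf{test}$(Tmp = Acc + $Y$); $\mathsf{flush}$(Tmp, $Q$); $\mathsf{flush}$(Acc, Pool).

Every program begins with **init**. This sends $R$ *data tokens* to Data and leaves $R$ *control tokens*. If $u$ tokens enter One, the tests force $uR=R$, so $u=1$. Each control token leaves Pool at a time of its own. Thus the control traces differ from each other and from all data traces.

After **guess**$(X)$, the registers $X$ and $X'$ hold $x$ and $1-x$ tokens, for a freely chosen bit $x$.

In **move**, $Y$ is a bit register or is omitted, and $P$ and $Q$ hold only data tokens. The macro transfers exactly $c+y$ tokens from $P$ to $Q$, where $y$ is the content of $Y$, or $0$ if $Y$ is omitted. If $c\le R-4$, then there are enough control tokens, and any $c+y$ tokens of $P$ can be transferred. The trace of a data token is determined by the calls of **move** that transfer it.

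**Distinctness as memory.** The next lemma is the source of the square root in the lower bound.

**Lemma 9.** *Given a 1-in-3 SAT formula with $M$ clauses and an integer $1\le U\le M$, one can construct in polynomial time a program with $2U+12$ registers and a number $r_0\le32M^2/U$, such that the program has a simple run with $r_0$ tokens if and only if the formula is satisfiable.*

*Proof.* Let $\ell=\lceil3M/U\rceil$ and $R=U\ell^2$. Then $3\le\ell\le4M/U$ and $\ell-1\le R-4$. Add registers $S_k$ and $S_k'$ for each $k\in[U]$. A *cell* is a pair in $[U]\times[\ell]$. For a guessed bit held in $X$ and $X'$, define two operations:

- *Writing* the bit to cell $(k,i)$ is **move**(Data, $S_k$, $i-1$, $X$); **move**(Data, $S_k'$, $i-1$, $X'$).
- *Reading* the bit from cell $(k,j)$ is **move**($S_k$, Done, $\ell-j$, $X$); **move**($S'_k$, Done, $\ell-j$, $X'$).

Give each literal occurrence its own cell. After **init**, the program has two phases.

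1. For each variable, guess its value and write the value of each of its literal occurrences to the corresponding cell. For a negated occurrence, exchange the roles of $X$ and $X'$. Write a freshly guessed bit to each unused cell.
2. For each clause, guess $X_1,X_2,X_3$, read them from the three cells of the clause, and $\mathsf{test}$($X_1+X_2+X_3$ = One). Read a freshly guessed bit from each unused cell.

It suffices to show that the transfers can be performed with distinct traces if and only if every bit read equals the bit written to that cell.

Fix $k$. Let $x_i$ be the bit written to $(k,i)$, and let $y_i$ be the bit read from it. The writes put $\sum_i(2i-1)=\ell^2$ tokens into $S_k$ and $S_k'$ together, and the reads remove $\ell^2$. So every data token is transferred by exactly one write and one read.

Let $A_{ij}$ count the tokens that enter $S_k$ when $(k,i)$ is written and leave it when $(k,j)$ is read. These tokens all have the same trace. In a simple run, $A$ is therefore a 0/1 matrix. Its row sums are $i-1+x_i$ and its column sums are $\ell-j+y_j$.

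The matrix with ones exactly below the diagonal has row sums $i-1$ and column sums $\ell-j$. Comparing the two matrices gives
$$\sum_{i,j}(i-j)A_{ij}=\sum_{i>j}(i-j)+\sum_i i\,(x_i-y_i).$$
For a 0/1 matrix, the left side is at most $\sum_{i>j}(i-j)$. Equality holds only if all entries below the diagonal are $1$ and all entries above it are $0$. Hence $\sum_i i(x_i-y_i)\le0$.

The same argument for $S'_k$, where all bits are complemented, gives $\sum_i i(y_i-x_i)\le0$. So equality holds and $A$ has the triangular form just described. Its row and column sums now give $x_i=A_{ii}=y_i$.

Conversely, suppose that $x=y$ for every $k$. Take the triangular matrices with diagonals $x$ and $1-x$, and assign one data token to each entry equal to $1$. All writes precede all reads, so this describes valid transfers. The resulting traces are distinct. ∎

Without distinctness, we can still store numbers in the registers.

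**Lemma 10.** *Given pairs of vectors $a_i^0,a_i^1\in\mathbb N^U$ and a target $t\in\mathbb N^U$, all in unary, one can construct in polynomial time a program with $U+12$ registers and a number $r_0$ in unary, such that the program has a run with $r_0$ tokens if and only if $\sum_i a_i^{x_i}=t$ for some bits $x_i$.*

*Proof.* Let $R$ be four plus the sum of all entries in the input, and add registers $S_1,\dots,S_U$. After **init**, do the following for each $i$. Guess a bit in $X$. Then, for each $k$, call **move**(Data, $S_k$, $0$, $X$) exactly $a^1_{ik}$ times and **move**(Data, $S_k$, $0$, $X'$) exactly $a^0_{ik}$ times.

Now $S_k$ holds the $k$-th entry of the chosen sum. For each $k$, move $t_k$ tokens from $S_k$ to Done and test that $S_k$ is empty. ∎

## 6 Lower Bounds for Diverse-KRA

**Theorem 11.** *There are constants $w_0$ and $\varepsilon>0$ such that the following hold, even for complete votes and $\delta=0$.*

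1. *For each fixed $w\ge w_0$, Diverse-KRA on votes of unanimity width at most $w$ is NP-complete. Under ETH, it cannot be solved in time $2^{2^{\varepsilon w}\sqrt r}N^{O(1)}$.*
2. *Diverse-List-KRA is W[1]-hard parameterized by the unanimity width. Under ETH, for each fixed $w\ge w_0$, it cannot be solved in time $O(N^{2^{\varepsilon w}})$ on votes of unanimity width at most $w$.*

To prove the theorem, we simulate a token program with $W$ registers by votes of unanimity width $O(\log W)$.

**Masking the registers.** A *trellis* of word length $g$ has layers $0,\dots,T$, with $T\ge1$, some of which are declared *heavy*. For each $t<T$, it specifies a set of forbidden pairs of words in $\{0,1\}^g$. A *path* is a sequence of words $u_0,\dots,u_T$ in which no pair $(u_t,u_{t+1})$ is forbidden.

A list of $r$ paths is *balanced* if, in each heavy layer, each coordinate equals $1$ in exactly $r/2$ paths. It is *pairwise uniform* if, in each heavy layer, each two coordinates take each of their four values in exactly $r/4$ paths. For $g\ge2$, a pairwise uniform list is balanced.

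**Lemma 12.** *Given a program with $W\ge2$ registers and $r_0$ in unary, one can construct in polynomial time a trellis of word length $g=O(\log W)$ that has a path, such that $r=(g+1)r_0$ is a multiple of $4$ and:*

1. *a run with $r_0$ tokens yields a pairwise uniform list of $r$ paths, which are distinct if the run is simple;*
2. *a balanced list of $r$ paths yields a run with $r_0$ tokens, which is simple if the paths are distinct.*

*Proof.* Let $h$ be the least positive integer with $2^h-1-h\ge1+\lceil\log W\rceil$, and let $g=2^h-1$. Then $h\ge3$ and $g=O(\log W)$.

Index the coordinates by the non-zero vectors $\chi\in\mathbb F_2^h$. For $\tau\in\mathbb F_2^h$, let $H(\tau)$ be the Hadamard codeword with entries $\langle\chi,\tau\rangle$. Every word has a unique form $H(\tau)+v$ in which $v$ vanishes on the $h$ unit vectors. Call $\tau$ its *type* and $v$ its *payload*.

We use one of the remaining coordinates of the payload as a *flag*. The others hold the name of a register, and the name of Pool is $0$.

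The trellis consists of layer $0$, then $r_0$ *naming layers*, and then the layers for the instructions. There is one layer for each split or flush, and there are two for each test. Layer $0$ and the test layers are heavy. We impose the following rules, each of which involves only two consecutive layers.

- The type never changes, and the payload in layer $0$ is $0$.
- A path of type $0$ has payload $0$ in the naming layers, and then spells a trace. In the two layers of $\mathsf{test}(\mathcal A=\mathcal B)$ it names its current register, and its flags indicate membership in $\mathcal A$ and in $\mathcal B$, respectively. All its other flags are $0$.
- A path of any other type has arbitrary payloads after layer $0$, except that its flag is the same in the two layers of each test.

Paths of type $0$ correspond bijectively to traces. There are only $4^g=W^{O(1)}$ pairs of words, so the construction takes polynomial time.

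For (1), start with the $r_0$ paths of type $0$ given by the run. For each $\tau\ne0$, add $r_0$ paths of type $\tau$. The $j$-th of them sets its flag in the $j$-th naming layer and in no other naming layer, so the added paths are distinct.

Consider a test. Since the run passes it, there is a permutation $\sigma$ of $[r_0]$ such that the first flag of trace $j$ equals the second flag of trace $\sigma(j)$. The $j$-th path of type $\tau$ copies the payload of trace $j$ in the first layer of the test, and that of trace $\sigma(j)$ in the second. All unspecified payload bits are $0$.

In each heavy layer, all types now have the same multiset of payloads. Two distinct non-zero vectors over $\mathbb F_2$ are linearly independent. Thus, for each fixed $v$, any two coordinates of $H(\tau)+v$ take their four values equally often as $\tau$ varies. So the list is pairwise uniform.

For (2), let $n_\tau$ be the number of paths of type $\tau$. Balance in layer $0$ gives $\sum_\tau n_\tau(-1)^{\langle\chi,\tau\rangle}=0$ for every $\chi\ne0$. By Fourier inversion, all $n_\tau$ equal $r_0$.

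Consider the flag coordinate in the two layers of a test. It has $r/2$ ones in both layers, and each path of non-zero type has the same bit there in both. So the paths of type $0$ have equally many ones in the two layers. Their traces therefore pass the test. ∎

**Votes of bounded width.** Let the candidates be $1,\dots,n$, and call a pair *close* if its members differ by at most $\Delta$. A *wish* is an ordered close pair $(i,j)$. A ranking *violates* it by putting $j$ before $i$.

**Lemma 13.** *Given a non-empty list of wishes, let $F(\pi)$ be the number that $\pi$ violates. One can construct in polynomial time complete votes of unanimity width less than $4\Delta$ under which every ranking $\pi$ has score*
$$\mathrm{const}+2F(\pi)+E(\pi).$$
*Here $E(\pi)\ge0$, and $E(\pi)=0$ if $\pi$ inverts only close pairs.*

*Proof.* We define orders on $\mathbb Z$ and restrict them to $[n]$. There are $4\Delta$ ways to partition $\mathbb Z$ into intervals of length $4\Delta$. For each partition we cast four votes, all of which keep the intervals in their natural order.

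- The first vote reverses every interval.
- The second cuts every interval into four equal parts $P_1P_2P_3P_4$ and lists them as $P_2P_1P_4P_3$.
- The third orders every interval arbitrarily.
- The fourth orders every interval in the reverse of the third.

A pair at distance $e$ shares an interval in $\max(0,4\Delta-e)$ partitions. In each of these, exactly two of the first, third and fourth votes invert it. The second vote inverts it in $2\max(0,\min(e,2\Delta-e))$ partitions. So the pair is inverted by exactly $8\Delta$ of the $16\Delta$ votes if $e\le\Delta$, and by at most $8\Delta$ otherwise.

Take one such group of $16\Delta$ votes for each wish $(i,j)$. Choose a partition in which $i$ and $j$ share an interval, and make them adjacent in its third and fourth votes. Exchange them in the one of these two votes that puts $j$ first.

The group now prefers $i$ to $j$ by a margin of two and ties all other close pairs. On the remaining pairs, it weakly prefers the natural order. Summing over the groups gives the formula for the score.

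Pairs at distance at least $4\Delta$ are unanimous. Hence the windows of $4\Delta$ consecutive candidates form a path decomposition of the cocomparability graph. ∎

**Encoding equations.** A system of linear equations in variables $x_1,\dots,x_K\in\{0,1\}$ has *bandwidth* $b\ge1$ if the indices in each equation differ by at most $b$.

**Lemma 14.** *Given a solvable system of bandwidth $b$ with integer coefficients in unary, one can construct in polynomial time complete votes of unanimity width $O(b)$, with a bijection $x\mapsto\pi_x$ from the solutions to the optimal rankings, such that*
$$\operatorname{KT}(\pi_x,\pi_y)=\sum_{i=1}^K\Big((2b+1)[x_i\ne y_i]+\sum_{i<j\le \min(i+b,K)}\big[x_i(1-x_j)\ne y_i(1-y_j)\big]\Big).\tag2$$

*Proof.* The candidates are $v_1,\dots,v_K$ and markers $\mu_1,\dots,\mu_{2K+2b+1}$. In the reference order, the markers are increasing and $v_i$ lies between $\mu_{2i-1}$ and $\mu_{2i}$. We number the candidates in this order and set $\Delta=3b+2$.

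For any $x\in\{0,1\}^K$, obtain $\pi_x$ by moving each $v_i$ with $x_i=1$ into the gap between $\mu_{2i+2b}$ and $\mu_{2i+2b+1}$. No gap receives two candidates. The pairs inverted by $\pi_x$ are:

- $\{v_i,\mu_j\}$ for $2i\le j\le2i+2b$, when $x_i=1$;
- $\{v_i,v_j\}$ for $i<j\le i+b$, when $x_i=1$ and $x_j=0$.

This proves (2), and shows that $\pi_x$ inverts only close pairs.

We use three levels of wishes. Each wish of a higher level is repeated more often than all wishes of the lower levels together.

The top level asks that $\mu_j$ precede $\mu_{j+1}$, and that $v_i$ lie between $\mu_{2i-1}$ and $\mu_{2i+2b+1}$. Every $\pi_x$ satisfies these wishes.

The middle level asks that $v_i$ precede $\mu_{2i}$, and that $\mu_{2i+2b}$ precede $v_i$. A ranking that satisfies the top level violates at least one of these two wishes for each $i$. It violates exactly one for every $i$ if and only if it is some $\pi_x$.

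For the bottom level, let $Q(x)$ be the sum of the squared errors of the equations. In $\pi_x$ we have
$$x_i=[\mu_{2i}\text{ precedes }v_i],\qquad x_ix_j=x_i-[v_j\text{ precedes }v_i]\quad(i<j\le i+b).$$
So $Q(x)$ is a constant plus an integer combination of indicators of close pairs. Replacing an indicator by its complement where necessary makes all coefficients non-negative. We obtain wishes of which $\pi_x$ violates $Q(x)+\mathrm{const}$.

The rankings that minimize $F$ are therefore exactly the $\pi_x$ with $Q(x)=0$. They have $E=0$, so they are exactly the optimal rankings for the votes of Lemma 13. ∎

**Diversity tests uniformity.** We now arrange that maximum diversity is attained only when the masked registers look uniform.

**Lemma 15.** *Given a trellis of word length $g\ge2$ that has a path, and a multiple $r$ of $4$, one can construct complete votes of unanimity width $O(g)$ and a number $d$, in time polynomial in $2^g$, $T$ and $r$, with the following property. The optimal rankings correspond bijectively to the paths, and a list of $r$ of them has diversity at least $d$ if and only if the corresponding paths are pairwise uniform.*

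*Proof.* For a word $u$, let $\hat u$ be $u$ followed by its complement. We encode a path as a sequence of blocks, each of $b=6g$ bits. The number $L$ will be chosen below.

- Layer $t$ has *rest blocks* $(\hat u_t,\hat u_t,\hat u_t)$. There are $L+1$ of them if $t$ is heavy, and one otherwise.
- Between layers $t$ and $t+1$, there is one *check block* $(\hat u_t,\hat u_{t+1},z)$ for each forbidden pair $(\alpha,\beta)$. Each has its own $z\in\{0,1\}^{2g}$.

This format is enforced by linear equations inside blocks, and by equalities between corresponding bits of consecutive blocks. In each check block we also require
$$\operatorname{Ham}\big((u_t,u_{t+1}),(\alpha,\beta)\big)=1+\sum_{j=1}^{2g}2^{j-1}z_j,$$
where $\operatorname{Ham}$ is the Hamming distance. This equation is linear because $(\alpha,\beta)$ is fixed. It has no solution $z$ if $(u_t,u_{t+1})=(\alpha,\beta)$, and exactly one otherwise.

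The system has bandwidth $b$, and its solutions correspond bijectively to the paths. Apply Lemma 14.

Consider a list of $r$ paths. Charge the $i$-th summand of (2), summed over all pairs in the list, to the block containing $x_i$. Call the first $L$ rest blocks of each heavy layer *inner*.

A *literal* is a set of words defined by the value of one coordinate. Each bit of an inner block of layer $t$ is the indicator of $u_t\in A$ for a literal $A$. Every literal occurs three times in the block, and three times among the $b$ bits following any given bit of the block.

Write $n_S$ for the number of paths with $u_t\in S$. The charge of an inner block is then
$$\Phi_t=3(2b+1)\sum_A n_A(r-n_A)+9\sum_{A,A'}n_{A\setminus A'}\,(r-n_{A\setminus A'}),$$
where $A$ and $A'$ range over the literals. We bound the terms in groups.

- Each $n_A(r-n_A)$ is at most $r^2/4$, with equality exactly when $n_A=r/2$.
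- If $A$ and $A'$ use the same coordinate, then $A\setminus A'$ is empty or equals $A$.
- For an ordered pair of different coordinates, the four sets $A\setminus A'$ partition all words. Their terms sum to at most $3r^2/4$, with equality exactly when all four counts are $r/4$.

Thus $\Phi_t\le\Phi^*$ for an explicit integer $\Phi^*$ depending only on $g$ and $r$. Equality holds in all heavy layers exactly when the list is pairwise uniform.

The number $K'$ of variables outside inner blocks does not depend on $L$. Their total charge lies between $0$ and $(3b+1)K'r^2$. Set
$$L=(3b+1)K'r^2+1,\qquad d=\eta L\Phi^*,$$
where $\eta$ is the number of heavy layers. A pairwise uniform list has diversity at least $d$. Any other list loses at least $L$ on the inner blocks, and the remaining blocks cannot make up this loss. ∎

*Proof of Theorem 11.* Lemmas 12 and 15 give a polynomial-time reduction from token programs to complete votes, with $\delta=0$. For an absolute constant $\kappa$, it produces unanimity width at most $\kappa\log W$ and $r\le\kappa r_0\log W$. The program has a simple run exactly when the Diverse-KRA instance is positive. It has a run exactly when the Diverse-List-KRA instance is positive.

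Fix a large $w$ and put $U=\lfloor2^{w/\kappa}/14\rfloor\ge1$, so that $\kappa\log(2U+12)\le w$. Let $\varepsilon=1/(3\kappa)$.

(1) Apply Lemma 9 to a formula with $M\ge U$ clauses. We obtain an equivalent instance of size polynomial in $M$ and of width at most $w$, with $r\le32wM^2/U$. This proves NP-hardness. The problem is in NP because $r$ is unary and, for fixed $w$, we can compute $\mathrm{opt}$ in polynomial time. Moreover,
$$2^{\varepsilon w}\sqrt r\le M\cdot2^{\varepsilon w}\sqrt{32w/U}.$$
The coefficient of $M$ tends to $0$ as $w$ grows. Once it is below $\gamma/2$, the stated running time contradicts Lemma 2.

(2) W[1]-hardness follows from Lemmas 3 and 10, taking $a_i^0=0$.

For the bound under ETH, distribute the $M$ clauses of a formula over $U$ coordinates. Give each clause its own base-$4$ digit, using at most $\lceil M/U\rceil$ digits per coordinate. In $a_i^x$, the digit of a clause counts its literals that become true when variable $i$ is set to $x$. In the target, the digit of every clause is $1$. No carries occur, so the target is attainable exactly when the formula is satisfiable.

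Lemma 10 and our reduction produce an instance of width at most $w$ and size $N\le(MU4^{M/U})^{\kappa'}$, for an absolute constant $\kappa'$. For fixed $w$,
$$N^{2^{\varepsilon w}}\le M^{O(1)}\cdot2^{2\kappa'M2^{\varepsilon w}/U}.$$
Again the coefficient of $M$ in the exponent tends to $0$ as $w$ grows, and Lemma 2 applies. ∎

## 7 Diverse Solutions Parameterized by Treewidth

We return to the setting of Baste et al. [3]. Solutions are now vertex sets, and their distance is the size of their symmetric difference. The diversity of $r$ sets is $\sum_v n_v(r-n_v)$, where $n_v$ counts the sets that contain $v$.

**Theorem 16.** *Given a graph with a tree decomposition of width $w$, a most diverse set of $r$ distinct minimum vertex covers can be found, if one exists, in time $2^{O(2^w\sqrt r)}N^{O(1)}$. Moreover, both parts of Theorem 11 hold for minimum vertex covers, with pathwidth in place of unanimity width.*

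*Proof.* For the algorithm, take a nice tree decomposition with empty root and leaf bags. A partial solution at a node is a vertex cover of the subgraph induced by the bags of its subtree. Color it by its intersection with the bag.

Keep only partial solutions of minimum size for their color. By an exchange argument, these include all restrictions of minimum vertex covers. Their sizes are determined by their colors, so the colors tell us whether a combination is valid and is kept.

For each profile, store a list of $r$ partial solutions that maximizes the diversity on the forgotten vertices.

- At an introduce node, pair a stored list with a list of bits.
- At a join node, pair two stored lists, allowing only pairs of equal colors.
- At a node that forgets $v$, add $n_v(r-n_v)$, which the profile determines, and recolor.

Two combined solutions are equal exactly when both of their components are. As in Theorem 5, Lemmas 6 and 7 give correctness and the running time. At the root, we take the profile whose classes all have size one.

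For the lower bounds, we replace Lemma 15 by the following construction on the trellis of Lemma 12.

- For each layer and coordinate, create an edge whose two ends represent the values $0$ and $1$. If the layer is heavy, complete this edge to a cycle of length $2L$ with new vertices.
- For each pair $(\alpha,\beta)$ forbidden between layers $t$ and $t+1$, create a clique $z_1,\dots,z_{2g}$. The vertex $z_j$ asserts that $j$ is the first position at which $(u_t,u_{t+1})$ differs from $(\alpha,\beta)$. Join it to all value vertices that contradict this assertion.

An independent set has at most $L$ vertices in each cycle, and at most one in each of the other edges and cliques. A set meeting all these bounds selects a word in every layer and avoids all forbidden pairs. Conversely, each path gives exactly one such set. Since a path exists, the maximum independent sets correspond bijectively to the paths. So do their complements, the minimum vertex covers.

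The pathwidth is $O(g)$. Keep the value vertices of two consecutive layers in the bag, and process their cliques and cycles one at a time.

A cycle contributes $Lr^2/2$ to the diversity if its coordinate is balanced, and at least $2L$ less otherwise. The number of vertices outside the cycles does not depend on $L$. Choose $L$ larger than $r^2$ times this number, and let $d$ be $Lr^2/2$ times the number of cycles.

A list then reaches diversity $d$ exactly when it is balanced. By Lemma 12, the rest of the proof of Theorem 11 applies unchanged. ∎

The algorithm uses only two facts about the colors: they can be computed bottom-up, and partial solutions of the same color have the same completions. The MSO types from Courcelle's theorem [4] have both properties. So for every fixed MSO-definable property of vertex sets and every fixed treewidth, a most diverse set of $r$ distinct minimum-size solutions can be found in time $2^{O(\sqrt r)}N^{O(1)}$.

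## 8 Conclusion

We have determined, under ETH, how the complexity of finding diverse optimal Kemeny rankings depends on their number at bounded unanimity width. For distinct rankings it is $2^{2^{\Theta(w)}\sqrt r}$, up to polynomial factors. With repetitions it is polynomial, of degree $2^{\Theta(w)}$. Both statements also hold for minimum vertex covers and treewidth. In particular, unless FPT = W[1], the number of solutions cannot be dropped from the width parameterizations of [1] and [3].

Three questions remain open. First, our algorithm does not handle scatteredness $s\ge2$, where being too close is no longer an equivalence relation, and we do not know whether time $2^{o(r)}$ is possible there. Second, we have not optimized $w_0$, so the smallest width at which Diverse-KRA with $\delta=0$ is NP-hard is unknown. Third, our lower bounds use $\delta=0$, and do not show that the factor $\sqrt{\delta+1}$ in the exponent is necessary.
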